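\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Vol}{V_{\rm ol}}
\newcommand{\Jd}{J_{\rm det}}
\newcommand{\Vd}{V_{\rm det}}

\title{The exact worst-case value of feedback in the screening\\ of new inmates for SIS epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much can be gained by adapting the screening of new inmates to the state of an epidemic. The disease follows a stochastic SIS model on an arbitrary finite contact network, inmates enter through $g$ separately controlled gates, the rates do not depend on time, and the costs are linear over a finite horizon. We construct a rule that screens everybody at each gate until a date drawn in advance, and nobody afterwards. It uses neither the initial state nor any observation, and its expected cost is at most
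\[
R_g=\Bigl[1-\Bigl(\frac{g}{g+1}\Bigr)^{g+1}\Bigr]^{-1}
\]
times that of any feedback policy. For every $g$, we then build networks on which every open-loop control, even one that knows the initial state, loses a factor arbitrarily close to $R_g$. The constant equals $4/3$ for one gate and increases to $e/(e-1)$. For deterministic multigroup models with one gate, the factor $4/3$ remains valid and is not reduced by allowing any fixed number of switches. Among rules that ignore the prevalence, it is optimal already in the scalar model of Gajardo, Riquelme and Vicencio.
\end{abstract}

\section{Introduction}

Prisons carry a heavy burden of infectious disease, and their turnover ties that burden to the health of the community \cite{ndeffo}. Admission is a natural moment to intervene, since a new inmate can be tested and treated before meeting anyone inside. Following the prevalence inside the prison is a separate task, which calls for repeated surveys. A health service may therefore ask how much it loses by screening according to a calendar fixed beforehand.

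Gajardo, Riquelme and Vicencio \cite{GRV} formulated entry screening as an optimal control problem for a scalar SIS (susceptible-infected-susceptible) equation. They showed that optimal controls are bang-bang with at most two switches, and gave a synthesis in feedback form. Feedback matters because an imported case does less harm when the people it would infect are infected already. Their analysis depends on the state being one-dimensional. In a prison system with a contact network and random transmission, the state can take exponentially many values, and one might expect a policy that tracks it to do far better than any calendar.

The aim of this paper is to find the exact limit of that improvement, for constant rates and linear costs. With $g$ gates, no feedback policy saves more than the fraction $(g/(g+1))^{g+1}$ of the expected cost of a randomized rule that observes nothing and switches at most once per gate (Theorem~\ref{thm:bound}). This fraction is below $1/e$ and does not depend on the network, the rates or the horizon. For each $g$ it is approached by explicit networks, even against the best open-loop control for a known initial state (Theorem~\ref{thm:sharp}). We then return to the deterministic model with one gate. In the problem of \cite{GRV}, the worst-case price of not knowing the prevalence is exactly $4/3$, when random rules are allowed. With several groups, their bound of two switches fails, and the worst-case price of imposing it is again exactly $4/3$.

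For a fixed number of large, well-mixed groups and a known initial state, open-loop controls are asymptotically optimal by the mean-field approximation \cite{gast}, but this gives no bound that is uniform over networks. Pugliese Carratelli, Cheng, Parag and Lestas \cite{limits} study the same kind of question for the control of transmission in well-mixed stochastic models. They find no benefit from prevalence feedback for a class of costs proportional to the number of infectives, and they give numerical examples with population-wide costs in which it does help. The cost of screening is of the second kind. Watkins and Pappas \cite{watkins} use submodularity to compute a rollout feedback for SIS processes on graphs. We know of no earlier bound on the value of feedback for entry screening.

In combinatorial optimization, the ratio that we compute is called an adaptivity gap. Constant gaps are known for several maximization problems, including submodular maximization \cite{asadpour} and pooled testing \cite{lock}, whereas the gap can be unbounded for minimum-cost covering \cite{goemansvondrak}. For influence maximization, see \cite{azevedo} and the example of Chen and Peng \cite{chenpeng}, which has gap $e/(e-1)$ and, like ours, is built on a directed line. In these problems the policy chooses what to probe, and the results do not cover the control of an evolving epidemic.

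We borrow two tools. One is the graphical representation of Harris \cite{harris}, which turns infection into a covering event, as in \cite{kempe}. The other is rounding by a common random threshold, as used for prize-collecting problems \cite[Section 5.7]{WS}. Constants of the form $R_g$ are also familiar from randomized rent-or-buy problems \cite{karlin}. The new step is to charge each infection to the arrivals that could have caused it, from the latest to the earliest. The charge to an arrival then depends only on the future, so it is independent of the decision to screen that arrival. A fixed-point argument balances these charges against the cost of screening, in such a way that each infection charges at most one arrival per gate.

Section~\ref{sec:model} sets up the stochastic model, and Section~\ref{sec:prelim} contains the assumptions and two preliminary lemmas. The bound and the matching examples are in Section~\ref{sec:main}. Section~\ref{sec:det} treats the deterministic model, and Section~\ref{sec:conclusions} concludes. Two approximation arguments are left to the appendix.

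\section{SIS epidemics on a prison network with screening at the gates}\label{sec:model}

The system has $N$ places. As in \cite{GRV}, a vacancy is filled at once. We write $X_k(t)=1$ if the occupant of place $k$ is infected at time $t$, and $X_k(t)=0$ otherwise. This occupant recovers at rate $\gamma_k\ge0$ and is infected by an infected occupant of place $l\ne k$ at rate $\beta_{kl}\ge0$. At rate $\mu_k\ge0$ the occupant is replaced by a new inmate, who is infected with probability $p_k\in[0,1]$. New inmates for place $k$ pass through a gate $i(k)\in\{1,\dots,g\}$, and gate $i$ screens with coverage $u_i(t)\in[0,1]$. A single coverage for the whole system corresponds to $g=1$.

We construct the process from independent Poisson processes of \emph{marks}:
\begin{itemize}\itemsep0em
\item \emph{Clearing marks} at $k$, of rate $\gamma_k+\mu_k(1-p_k)$, which set $X_k$ to $0$.
\item \emph{Arrows} from $l$ to $k$, of rate $\beta_{kl}$, which set $X_k$ to $\max\{X_k,X_l\}$.
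\item \emph{Infected arrivals} at $k$, of rate $\nu_k:=\mu_kp_k$, each with an independent label $\zeta$ uniform on $(0,1)$. An arrival at time $t$ is \emph{screened} if $\zeta\le u_{i(k)}(t)$. It sets $X_k$ to $0$ if it is screened, and to $1$ otherwise.
\end{itemize}

A \emph{policy} is a $[0,1]^g$-valued process $u$ that is predictable for the filtration generated by the marks, their labels and an independent random seed. It may use the whole past, and every feedback $u(t)=\varphi(t,X(t^-))$ is a policy. It does not know whether the inmate now arriving is infected. A \emph{schedule} is a deterministic measurable function $u:[0,T]\to[0,1]^g$. A \emph{stopping schedule} is one in which each $u_i$ equals $1$ on an initial interval, possibly empty, and $0$ afterwards.

Given prices $C_i>0$, weights $c_k\ge0$, a horizon $T>0$ and an initial state $x\in\{0,1\}^N$, the cost is
\[
J(u;x):=\E\int_0^T\Bigl[\sum_{i=1}^gC_iu_i(t)+\sum_{k=1}^Nc_kX_k(t)\Bigr]dt .
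\]
We compare the closed-loop and open-loop values
\[
V(x):=\inf\{J(u;x)\mid u\text{ is a policy}\},\qquad
\Vol(x):=\inf\{J(u;x)\mid u\text{ is a schedule}\}.
\]

\section{Assumptions and preliminaries}\label{sec:prelim}

The model contains two assumptions, both made in \cite{GRV}.

\begin{assumption}\label{as:constant}
The rates, entry prevalences, prices and weights do not depend on time.
\end{assumption}

\begin{assumption}\label{as:perfect}
Every infected arrival who is screened is detected and cured.
\end{assumption}

The bound of Theorem~\ref{thm:bound} does not need Assumption~\ref{as:perfect}; see Remark~\ref{rem:imperfect}. Nothing is assumed about the reproduction number.

Almost surely, the marks in $[0,T]$ are finite in number and occur at distinct times. For $t\le t'$, we say that $(k,t)$ \emph{leads to} $(l,t')$, and write $(k,t)\to(l,t')$, if the two points are joined by a path that moves forward in time, changes place only along arrows, and meets no clearing mark or infected arrival during $(t,t']$. This relation depends only on the marks in $(t,t']$, and not on the policy.

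\begin{lemma}\label{lem:paths}
Under any policy, $X_l(t')=1$ if and only if either an unscreened infected arrival, or a point $(k,0)$ with $x_k=1$, leads to $(l,t')$.
\end{lemma}

\begin{proof}
The equivalence holds at time $0$, and each of the three update rules preserves it.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $D(k,t)$ be a bounded measurable function of $k$, $t$ and the marks in $(t,T]$. Let $u$ be a policy, and put $\bar u_i(t):=\E u_i(t)$. Summing over infected arrivals in $(0,T]$, we have
\[
\E\sum_{(k,t)\ \rm screened}D(k,t)=\sum_k\nu_k\int_0^T\E[D(k,t)]\,\bar u_{i(k)}(t)\,dt .
\]
The same identity holds for unscreened arrivals, with $1-\bar u_{i(k)}$ in place of $\bar u_{i(k)}$.
\end{lemma}

\begin{proof}
Each arrival time is a stopping time, at which it is known whether the arrival is screened. By the strong Markov property of the marks, we may replace $D(k,t)$ in the sum by the deterministic function $\E[D(k,t)]$. Since $u$ is predictable, the screened arrivals at $k$ have intensity $\nu_ku_{i(k)}(t)$ and the unscreened ones have intensity $\nu_k(1-u_{i(k)}(t))$. The compensation formula gives both identities.
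\end{proof}

\section{Study of the value of feedback}\label{sec:main}

Define
\begin{equation}\label{eq:R}
R_g:=\Bigl[1-\Bigl(\frac g{g+1}\Bigr)^{g+1}\Bigr]^{-1}.
\end{equation}
Thus $R_1=4/3$, $R_2=27/19$, $R_3=256/175$, and $R_g$ increases to $e/(e-1)$. We state the two main results first, and then establish the lemmas needed to prove them.

\begin{theorem}\label{thm:bound}
For every system with $g$ gates as in Section~\ref{sec:model}, there are stopping schedules $u^\theta$, $\theta\in(0,1)$, not depending on the initial state, such that
\begin{equation}\label{eq:main}
\int_0^1J(u^\theta;x)\,d\theta\le R_g\,J(u;x)
\end{equation}
for every initial state $x$ and every policy $u$. In particular, $V(x)\ge \Vol(x)/R_g$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $g\ge1$, $p\in(0,1]$ and $\varepsilon>0$, there are a system with $g$ gates, $T=1$ and all $p_k=p$, and an initial state $x$, such that
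\[
\Vol(x)>(R_g-\varepsilon)\,V(x).
\]
\end{theorem}

In the rest of this section we write $R:=R_g$, and $\omega(a):=a/(R-a)$ for $a\in[0,1]$.

\subsection{Construction of the stopping dates}

\begin{definition}
A \emph{profile} is a family $s=(s_1,\dots,s_g)$ of nonincreasing functions from $[0,T]$ to $[0,1]$. Its stopping schedules are
\[
u_i^\theta(t):=\one\{\theta<s_i(t)\},\qquad\theta\in(0,1).
\]
\end{definition}

If $\theta$ is uniform, then $s_i(t)$ is the probability that gate $i$ screens at time $t$. The \emph{level} of an infected arrival $(k,t)$ is $s_{i(k)}(t)$. The arrival is unscreened under $u^\theta$ exactly when $\theta$ is at least its level.

Let $m^s(t;l,t')$ be the least level of an infected arrival in $(t,t']$ that leads to $(l,t')$, or $1$ if there is no such arrival. For $a\in[0,1]$, put
\begin{align}
D^s(k,t,a)&:=\sum_lc_l\int_t^T\one\{(k,t)\to(l,t')\}\,\bigl(m^s(t;l,t')-a\bigr)^+dt',\label{eq:D}\\
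Q_i^s(t,a)&:=\sum_{k:\,i(k)=i}\nu_k\,\E D^s(k,t,a).\label{eq:Q}
\end{align}
The quantity $D^s(k,t,a)$ is the cost charged to an arrival of level $a$ at $(k,t)$, averaged over $\theta$, when each infection is charged to the latest unscreened arrival that leads to it. It depends only on the marks after $t$.

\begin{lemma}\label{lem:fixed}
There is a profile $s$ such that, for all $i$ and $t$,
\begin{equation}\label{eq:balance}
Q_i^s(t,s_i(t))\le C_i\,(R-s_i(t)),\qquad\text{with equality if }s_i(t)>0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $Q_i^s(t,a)$ is continuous in $a$, vanishes at $a=1$, and is nondecreasing in $s$ for the pointwise order. It is also nonincreasing in $t$. Indeed, let $h>0$. By Assumption~\ref{as:constant} we may translate the marks by $h$. This shows that $Q_i^s(t+h,a)$ equals the expression \eqref{eq:Q} at time $t$, computed with the horizon $T-h$ and the profile $s(\cdot+h)\le s$. Neither change can increase that expression.

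Define
\[
\Phi(s)_i(t):=\min\{a\in[0,1]\mid Q_i^s(t,a)\le C_i(R-a)\}.
\]
The set on the right is closed and contains $1$. By the monotonicity properties above, $\Phi$ maps profiles to profiles and preserves their order. Profiles form a complete lattice, since pointwise suprema and infima of nonincreasing functions are nonincreasing. An order-preserving map of a complete lattice has a fixed point \cite{tarski}. A fixed point $s$ of $\Phi$ satisfies the inequality in \eqref{eq:balance}. If $s_i(t)>0$, then minimality and continuity in $a$ force equality.
\end{proof}

The value of $R$ comes from the following inequality.

\begin{lemma}\label{lem:amgm}
If $1=a_0\ge a_1\ge\dots\ge a_n\ge0$ and $n\le g$, then
\[
\sum_{j=1}^n(a_{j-1}-a_j)\,\omega(a_j)\le R-1 .
\]
\end{lemma}

\begin{proof}
Append $a_{n+1}=\dots=a_{g+1}=0$, which leaves the sum unchanged because $\omega(0)=0$. Put $\rho_j:=(R-a_{j-1})/(R-a_j)$. As $\omega(a)=R/(R-a)-1$, the sum equals
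\[
R\sum_{j=1}^{g+1}(1-\rho_j)-1 .
\]
By \eqref{eq:R}, $\prod_{j=1}^{g+1}\rho_j=(R-1)/R=(g/(g+1))^{g+1}$. The inequality of arithmetic and geometric means gives $\sum_j\rho_j\ge g$, and the claim follows.
\end{proof}

\subsection{A lower bound on the cost of every policy}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $s$ be any profile satisfying \eqref{eq:balance}, and let $u^\theta$ be its schedules. Denote by $X^\theta$ and $X$ the processes controlled by $u^\theta$ and $u$, built from the same marks and the same initial state.

\medskip\noindent\emph{Step 1: an inequality for each realization.}
Fix a point $(l,t')$, and list the infected arrivals that lead to it as $(k_1,t_1),\dots,(k_d,t_d)$, with $t_1>\dots>t_d$. Let $\sigma_j$ be the level of the $j$th arrival. Let $b_j=1$ if it is screened under $u$, and $b_j=0$ otherwise. Set $m_0:=1$, $m_j:=\min\{m_{j-1},\sigma_j\}$, and
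\begin{equation}\label{eq:delta}
\delta_j:=m_{j-1}-m_j=\bigl(m^s(t_j;l,t')-\sigma_j\bigr)^+ .
\end{equation}
If $j'<j$ and the two arrivals use the same gate, then $\sigma_{j'}\le\sigma_j$, because the profile is nonincreasing. In that case $\delta_j=0$. Hence at most $g$ of the $\delta_j$ are positive, and for those we have $\sigma_j=m_j$. Lemma~\ref{lem:amgm}, applied to the distinct values of the $m_j$, yields
\begin{equation}\label{eq:budget}
\sum_j\delta_j\,\omega(\sigma_j)\le R-1 .
\end{equation}
We claim that
\begin{equation}\label{eq:pathwise}
\int_0^1X_l^\theta(t')\,d\theta-R\,X_l(t')\le\sum_j\delta_j\bigl[b_j-(1-b_j)\,\omega(\sigma_j)\bigr].
\end{equation}
If $X_l(t')=1$, the left side is at most $1-R$, and the right side is at least $1-R$ by \eqref{eq:budget}. If $X_l(t')=0$, then by Lemma~\ref{lem:paths} every $b_j$ equals $1$ and no initial infection leads to $(l,t')$. The same lemma shows that $X_l^\theta(t')=1$ exactly when $\theta\ge m_d$. Both sides of \eqref{eq:pathwise} are then equal to $1-m_d$.

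\medskip\noindent\emph{Step 2: taking expectations.}
Multiply \eqref{eq:pathwise} by $c_l$, sum over $l$ and integrate over $t'\in[0,T]$. By \eqref{eq:D} and \eqref{eq:delta}, the right side becomes a sum over all infected arrivals $(k,t)$. An arrival of level $\sigma$ contributes $D^s(k,t,\sigma)$ if it is screened under $u$, and $-\omega(\sigma)D^s(k,t,\sigma)$ otherwise. Write $Q_i(t):=Q_i^s(t,s_i(t))$. Lemma~\ref{lem:indep} gives
\begin{equation}\label{eq:expect}
\E\int_0^T\sum_lc_l\Bigl[\int_0^1X_l^\theta\,d\theta-RX_l\Bigr]dt
\le\sum_i\int_0^TQ_i\,\bigl[\bar u_i-(1-\bar u_i)\,\omega(s_i)\bigr]dt .
\end{equation}
By \eqref{eq:balance}, $Q_i\le C_i(R-s_i)$ and $Q_i\,\omega(s_i)=C_is_i$, where the last identity is trivial if $s_i=0$. The integrand on the right of \eqref{eq:expect} is therefore at most
\[
C_i\bigl[(R-s_i)\bar u_i-s_i(1-\bar u_i)\bigr]=C_i\,(R\bar u_i-s_i).
\]
Since $s_i(t)=\int_0^1u_i^\theta(t)\,d\theta$, rearranging \eqref{eq:expect} gives \eqref{eq:main}.
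\end{proof}

With one gate, the rule can be read off the mean curve of the uncontrolled epidemic.

\begin{corollary}\label{cor:one}
Let $g=1$ and $C:=C_1$. Let $y(h):=\E\sum_lc_lX_l(h)$ for the process with $x=0$ and $u\equiv0$. Then $y$ is nondecreasing, and \eqref{eq:main} holds with $R_1=4/3$ for the schedules
\begin{equation}\label{eq:rule}
u^\theta(t)=\one\Bigl\{y(T-t)>C\Bigl(1+\frac1{3(1-\theta)}\Bigr)\Bigr\}.
\end{equation}
\end{corollary}

\begin{proof}
Let $P_{kl}(h)$ be the probability that $(k,0)\to(l,h)$ and that no infected arrival in $(0,h]$ leads to $(l,h)$. Decompose the event $X_l(h)=1$ according to the latest infected arrival leading to $(l,h)$. Lemmas~\ref{lem:paths} and~\ref{lem:indep} give
\[
y(h)=\sum_{k,l}\nu_kc_l\int_0^hP_{kl}(h')\,dh',
\]
which is nondecreasing. For any profile $s$, we have $m^s(t;l,t')\le s(t)$ as soon as an infected arrival after $t$ leads to $(l,t')$, and $m^s(t;l,t')=1$ otherwise. Hence $Q^s(t,s(t))=(1-s(t))\,y(T-t)$. It follows that \eqref{eq:balance} is satisfied by the profile
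\[
s(t)=1-\frac{C}{3\,(y(T-t)-C)}\quad\text{if }y(T-t)>\frac{4C}3,\qquad s(t)=0\quad\text{otherwise}.
\]
Its schedules are \eqref{eq:rule}.
\end{proof}

\begin{remark}\label{rem:imperfect}
Suppose that visitors or staff also infect some places, at a finite random set of points $(k,t)$ that is independent of the marks and does not depend on the policy. In Lemma~\ref{lem:paths} and in Step~1, these points play the same role as the initial infections. Thus \eqref{eq:main} holds with the same schedules, even if the policy $u$ knows the points in advance. Imperfect screening is a special case. If the test has sensitivity $1-\eta$ and the treatment succeeds with probability $\pi$, replace $\nu_k$ by $(1-\eta)\pi\nu_k$ and count the remaining infected arrivals as external infections.
\end{remark}

\subsection{Networks that approach the bound}

The example is a chain of $g$ stages fed by a permanent source of infection. Each stage passes on the infection it receives during a fraction $r$ of the time, and each stage can also be infected through its own gate. A feedback policy can suspend screening at a stage while the infection is reaching it anyway. A schedule cannot know when this happens.

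Set $T=1$, $r:=g/(g+1)$ and $C_i:=(1-r)r^{g-i}$, so that
\begin{equation}\label{eq:prices}
\sum_{i>j}C_i+r^{g-j}=1\qquad(0\le j\le g).
\end{equation}
Fix an integer $n\ge1$ and a number $L\ge1$. We use the same symbol for a place and for its state. There is a source $Y_0$ and, for $i=1,\dots,g$:
\begin{itemize}\itemsep0em
\item a place $F_i$, which recovers at rate $(1-r)L^{3i-2}$ and is infected by $Y_{i-1}$ at rate $rL^{3i-2}$;
\item places $Z_{i1},\dots,Z_{in}$, served by gate $i$, each with turnover rate $L^{3i-1}$;
\item a place $Y_i$, which recovers at rate $L^{3i}$ and is infected by each of $F_i,Z_{i1},\dots,Z_{in}$ at rate $L^{3i+1}$.
\end{itemize}
All other rates are zero, and all $p_k$ equal $p$. Only $Y_0$ is infected initially. The weight of $Y_g$ is $1$, and the other weights are $0$.

Put $Z_i:=\max_jZ_{ij}$. Let $\xi_i(t)=1$ if the last mark received by $F_i$ in $(0,t]$ is an arrow, and $\xi_i(t)=0$ otherwise. The processes $\xi_i$ are independent, do not depend on the policy, and satisfy
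\begin{equation}\label{eq:xi}
\E\xi_i(t)=r\bigl(1-e^{-L^{3i-2}t}\bigr),\qquad\text{so that}\qquad\int_0^1|\E\xi_i(t)-r|\,dt\le\frac1L .
\end{equation}
For $\{0,1\}$-valued processes, we write $U\approx W$ if $\int_0^1\Prob(U(t)\ne W(t))\,dt=O(1/L)$. Here and below, the implied constants depend only on $g$ and $n$. The relation $\approx$ is transitive and is preserved by products and maxima.

\begin{lemma}\label{lem:fast}
For $i=1,\dots,g$:
\begin{enumerate}\itemsep0em
\item Under every policy, $F_i\approx\xi_iY_{i-1}$ and $Y_i\approx\max\{F_i,Z_i\}$.
\item Under the feedback $\hat u_i(t):=1-F_i(t^-)$, we also have $\max\{F_i,Z_i\}\approx F_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:fast}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Under $\hat u$, Lemma~\ref{lem:fast} and induction give $Y_i\approx F_i\approx\xi_1\cdots\xi_i$. By \eqref{eq:prices}, \eqref{eq:xi} and the identity $g(1-r)=r$,
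\begin{equation}\label{eq:closed}
V(x)\le J(\hat u;x)=r^g+\sum_{i=1}^gC_i(1-r^i)+O(1/L)=1-r^{g+1}+O(1/L).
\end{equation}

Now let $u$ be any schedule. Each $Z_{ij}$ is then determined by the marks at its own place. These processes are therefore independent of one another and of $\xi_1,\dots,\xi_g$. We have $\E Z_{ij}=pv_i$, where $v_i$ takes values in $[0,1]$ and solves
\[
\dot v_i=L^{3i-1}(1-u_i-v_i),\qquad v_i(0)=0 .
\]
Integrating this equation gives $\int_0^1u_i\ge\int_0^1(1-v_i)-1/L$. By concavity in $v_i$,
\[
\E Z_i=1-(1-pv_i)^n\ge\bigl(1-(1-p)^n\bigr)v_i\ge v_i-(1-p)^n .
\]
Consequently,
\begin{equation}\label{eq:pay}
\int_0^1u_i\,dt\ge\int_0^1\E[1-Z_i]\,dt-(1-p)^n-\frac1L .
\end{equation}
Let $j(t)$ be the largest $i$ with $Z_i(t)=1$, or $0$ if there is none. Part~1 of Lemma~\ref{lem:fast} gives $Y_g\approx\prod_{i>j(t)}\xi_i$. Since $j(t)$ is independent of the $\xi_i$, we obtain from \eqref{eq:xi}
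\[
\int_0^1\E Y_g\,dt=\int_0^1\E\,r^{g-j(t)}\,dt+O(1/L).
\]
Combining this with \eqref{eq:pay}, $\sum_iC_i\le1$ and \eqref{eq:prices}, we find
\begin{equation}\label{eq:open}
J(u;x)\ge\int_0^1\E\Bigl[\sum_{i>j(t)}C_i+r^{g-j(t)}\Bigr]dt-(1-p)^n-O(1/L)=1-(1-p)^n-O(1/L).
\end{equation}
This holds uniformly over schedules, and $1-r^{g+1}=1/R$. The theorem follows from \eqref{eq:closed} and \eqref{eq:open} by taking first $n$ and then $L$ large.
\end{proof}

\begin{remark}
The zero weights and rates are not essential. Add many copies of $Y_g$, with the same inputs and their own marks, and give every place the weight $1/N$. As the number of copies grows, the costs of $\hat u$ and of all schedules converge uniformly to their previous values. The infection cost is then the overall prevalence, as in \cite{GRV}. Next, replace the zero rates by a small positive number. The probability that this adds a mark in $[0,1]$ tends to zero with that number, so the conclusion of Theorem~\ref{thm:sharp} persists.
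\end{remark}

\section{The deterministic model with one gate}\label{sec:det}

We now replace the places by finitely many large groups, with prevalences $x_k\in[0,1]$ and a single coverage $u$. This gives the model of Lajmanovich and Yorke \cite{LY} with infected arrivals,
\begin{equation}\label{eq:ode}
\dot x_k=\mu_kp_k(1-u)+(1-x_k)\sum_l\beta_{kl}x_l-(\gamma_k+\mu_k)x_k,\qquad x(0)=x^0,
\end{equation}
where $\beta_{kk}\ge0$ is now allowed. For a schedule $u$, put
\[
\Jd(u;x^0):=\int_0^T\Bigl[Cu+\sum_kc_kx_k\Bigr]dt,\qquad\Vd(x^0):=\inf_u\Jd(u;x^0).
\]
With one group of weight $1$, this is the problem of \cite{GRV}. Their control is $w=\mu pu$, and their price is our $C/(\mu p)$. We use only their model and not the form of their synthesis.

The first proposition transfers the bound to \eqref{eq:ode}. The other two show that it is optimal in two different senses.

\begin{proposition}\label{prop:det}
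Let $y(h):=\sum_kc_kx_k(h)$ for the solution of \eqref{eq:ode} with $x^0=0$ and $u\equiv0$. Then \eqref{eq:rule} defines stopping schedules, and
\[
\int_0^1\Jd(u^\theta;x^0)\,d\theta\le\frac43\,\Vd(x^0)\qquad\text{for every }x^0 .
\]
In particular, for every $x^0$ some bang-bang control with at most one switch costs at most $\frac43\Vd(x^0)$.
\end{proposition}

\begin{proposition}\label{prop:blind}
For every $\varepsilon>0$ there is a model with one group and $\beta>\gamma+\mu$ in which every random schedule $U$, whose law does not depend on $x^0$, satisfies
\[
\E\Jd(U;x^0)>\Bigl(\frac43-\varepsilon\Bigr)\Vd(x^0)\qquad\text{for $x^0=0$ or for $x^0=1$.}
\]
\end{proposition}

\begin{proposition}\label{prop:switches}
For every $S\ge0$ and $\varepsilon>0$ there are a multigroup model \eqref{eq:ode} and an initial state $x^0$ such that
\[
\Jd(u;x^0)>\Bigl(\frac43-\varepsilon\Bigr)\Vd(x^0)
\]
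for every schedule $u$ of total variation at most $S$. This includes all bang-bang controls with at most $S$ switches.
\end{proposition}

For one group of weight $1$, the rule of Proposition~\ref{prop:det} is in closed form. With $B:=\beta-\gamma-\mu$ and $\Delta:=B^2+4\beta\mu p>0$, the logistic solution used in \cite{GRV} gives
\[
y(h)=\frac{2\mu p\,\bigl(1-e^{-\sqrt\Delta\,h}\bigr)}{\sqrt\Delta-B+(\sqrt\Delta+B)\,e^{-\sqrt\Delta\,h}} .
\]
Proposition~\ref{prop:det} follows from Corollary~\ref{cor:one} by a large-population limit, carried out in Appendix~\ref{app:limit}.

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Take $T=1$, $C=1/2$ and weight $1$. Fix $\gamma,\mu,p>0$ and let $\beta\to\infty$. The control $u\equiv1$ shows that $\Vd(0)\le1/2$, and $u\equiv0$ shows that $\Vd(1)\le1$.

Let $u$ be a schedule, and put $\sigma:=\int_0^1u$. The error terms below are uniform in $u$. From $x^0=1$ the prevalence stays above $1-(\gamma+\mu)/\beta$, so
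\begin{equation}\label{eq:from1}
\Jd(u;1)\ge1+\frac\sigma2-o(1).
\end{equation}
Now start from $x^0=0$, and fix $\delta>0$. We claim that $\int_0^1x\ge1-\sigma-\delta-o(1)$. This is trivial if $1-\sigma\le\delta$. Otherwise, let $\tau$ be the first time at which $\int_0^\tau(1-u)=\delta$, so that $1-\tau\ge1-\sigma-\delta$. From $\dot x\ge\mu p(1-u)-(\gamma+\mu)x$ we get $x(\tau)\ge\mu p\,\delta e^{-(\gamma+\mu)}$. This positive number depends on neither $u$ nor $\beta$. Let $z$ be the solution of $\dot z=\beta z(1-z)-(\gamma+\mu)z$ that starts from it. Then $x(\tau+t)\ge z(t)$, and $z\to1$ in $L^1(0,1)$ as $\beta\to\infty$. This proves the claim. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:from0}
\Jd(u;0)\ge1-\frac\sigma2-o(1).
\end{equation}
Adding \eqref{eq:from1} and \eqref{eq:from0} gives $\E\Jd(U;0)+\E\Jd(U;1)\ge2-o(1)$. As $\Vd(0)+\Vd(1)\le3/2$, the result follows.
\end{proof}

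\begin{proof}[Proof of Proposition~\ref{prop:switches}]
We store a square wave in the initial state of a chain of groups, which then delivers it to the only group that has a cost. Take $T=1$ and $C=1/2$. Divide $[0,1)$ into $2m$ equal intervals. Let $\chi$ equal $1$ and $0$ alternately on them, and $0$ on $[1,\infty)$.

The groups are $0,1,\dots,n$. For parameters $M,K>0$ and $\delta\in(0,1)$, set
\[
\mu_0=M,\quad p_0=1,\quad c_0=1,\quad\beta_{01}=\frac{MK}\delta,\quad
\gamma_k=n\ \ (1\le k\le n),\quad\beta_{k,k+1}=n\ \ (1\le k<n).
\]
All other rates and weights are zero. The initial state is $x^0_0=0$ and $x_k^0=\delta\chi((k-1)/n)$ for $k\ge1$. With $a:=1-x_0$ and $z_k:=x_k/\delta$, we have
\begin{equation}\label{eq:a}
\dot a=M\bigl[u-(1+Kz_1)a\bigr],\qquad\Jd(u;x^0)=1+\int_0^1\Bigl(\frac u2-a\Bigr)dt .
\end{equation}

The chain is not affected by $u$. It solves $\dot z_k=n[(1-\delta z_k)z_{k+1}-z_k]$ with $z_{n+1}:=0$. As $\delta\to0$, the function $z_1$ therefore converges uniformly on $[0,1]$ to
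\[
\chi_n(t):=\sum_{j\ge0}\chi(j/n)\,e^{-nt}\frac{(nt)^j}{j!}.
\]
By the law of large numbers for Poisson variables, $\chi_n\to\chi$ at every continuity point of $\chi$ in $(0,1)$, and hence in $L^1(0,1)$. Thus $\|z_1-\chi\|_{L^1}$ can be made arbitrarily small by the choice of $n$ and $\delta$.

Let $\tilde a$ solve the differential equation in \eqref{eq:a} with $\chi$ in place of $z_1$ and the same initial value. Both $a$ and $\tilde a$ lie in $[0,1]$, and variation of constants gives $|a-\tilde a|\le MK\|z_1-\chi\|_{L^1}$. Integrating the equation for $\tilde a$ over each of the $2m$ intervals gives
\[
\Bigl|\int_0^1\tilde a\,dt-\int_0^1(1-\chi)u\,dt\Bigr|\le\frac{2m}M+\frac1K .
\]
For fixed $m$, choose $M$ and $K$, then $n$, then $\delta$. This makes $\Jd(u;x^0)$ arbitrarily close, uniformly in $u$, to
\[
J_\infty(u):=1+\int_0^1\Bigl(\chi-\frac12\Bigr)u\,dt .
\]
We have $J_\infty(1-\chi)=3/4$. The function $t\mapsto\int_0^t(\chi-\frac12)$ vanishes at $0$ and $1$ and is bounded in absolute value by $1/(4m)$. Integration by parts gives $J_\infty(u)\ge1-S/(4m)$ whenever $u$ has total variation at most $S$. Taking $m$ large completes the proof.
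\end{proof}

\section{Conclusions}\label{sec:conclusions}

For entry screening against a stochastic SIS disease with constant rates and linear costs, the supremum over networks of the ratio between the open-loop and closed-loop values is exactly $R_g$. It depends on the number of separately controlled gates and is always below $e/(e-1)$. One random stopping date per gate, chosen without any measurement of prevalence, achieves this guarantee. In the deterministic model with one gate, the two-switch property of \cite{GRV} does not extend to several groups, but a single switch always comes within the factor $4/3$, and no fixed number of switches guarantees more.

These are worst-case statements. The extremal networks use widely separated rates, and the gain from feedback in a given prison may be much smaller. We have not determined the best constant for a well-mixed stochastic prison with a known initial state, or for a test of given imperfect sensitivity. In both cases $R_g$ remains an upper bound.

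\appendix
\section{Appendix}

\subsection{Separation of time scales}\label{app:fast}

We prove Lemma~\ref{lem:fast} from two facts that hold under every policy.
\begin{enumerate}\itemsep0em
\item[(a)] A place can go from $1$ to $0$ only at a clearing mark or an infected arrival. Counting time $0$ as a change, place $k$ therefore changes at most $2+2(\gamma_k+\mu_k)$ times in $[0,1]$ on average.
\item[(b)] Consider a sequence of stopping times, of which at most $K$ lie in $[0,1]$ on average. After each of these, wait for the next mark of a given type, of rate $\lambda$. By the strong Markov property, the waiting intervals have expected total length at most $K/\lambda$.
\end{enumerate}

Suppose that, at time $t$, the place $F_i$ has received a clearing mark since the last change of $Y_{i-1}$. Then $Y_{i-1}$ has been constant since the last clearing mark of $F_i$, and so $F_i(t)=\xi_i(t)Y_{i-1}(t)$. By (a) and (b), the remaining times have expected measure $O(L^{3i-3})/((1-r)L^{3i-2})=O(1/L)$.

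Next, suppose that $Y_i$ has received a clearing mark since the last change of any of its $n+1$ inputs $F_i,Z_{i1},\dots,Z_{in}$. Suppose also that it has received an arrow from each input since its last clearing mark. Then $Y_i(t)=\max\{F_i(t),Z_i(t)\}$. The first condition fails on a set of expected measure $O(L^{3i-1})/L^{3i}$. The times at which only the second fails have expected measure at most $(n+1)L^{3i}/L^{3i+1}$. This proves part~1.

Finally, use the feedback $\hat u$. Suppose that the occupant of each $Z_{ij}$ has been replaced since the last change of $F_i$. If $F_i(t)=0$, these occupants all entered under full screening, and $Z_i(t)=0$. Hence $\max\{F_i(t),Z_i(t)\}=F_i(t)$, whatever the value of $F_i(t)$. The remaining times have expected measure $O(L^{3i-2})/L^{3i-1}$, which proves part~2. \qed

\subsection{The large-population limit}\label{app:limit}

We prove Proposition~\ref{prop:det} by the argument of Kurtz \cite{kurtz}. Replace group $k$ by $M$ places, each with parameters $\gamma_k,\mu_k,p_k$ and weight $c_k/M$. Let $\lfloor Mx_k^0\rfloor$ of them be infected initially. Each place of group $l$ infects each other place of group $k$ at rate $\beta_{kl}/M$. Denote the cost of this stochastic system by $J_M$, and the function and schedules of Corollary~\ref{cor:one} by $y_M$ and $u_M^\theta$.

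Under a schedule $u$, the vector of infected proportions satisfies the integral form of \eqref{eq:ode}, up to an initial error $O(1/M)$ and a martingale. The jumps have size $1/M$ and total rate $O(M)$. By Doob's inequality, the supremum of the norm of the martingale on $[0,T]$ has second moment $O(1/M)$, uniformly in $u$. The vector field is Lipschitz on the unit cube, so Gronwall's inequality gives
\[
\sup_{u\text{ schedule}}|J_M(u)-\Jd(u;x^0)|\to0\qquad\text{and}\qquad\sup_{[0,T]}|y_M-y|\to0 .
\]
In particular $y$ is nondecreasing, and the $u^\theta$ are stopping schedules.

For each $t$, formula \eqref{eq:rule} shows that $u_M^\theta(t)\to u^\theta(t)$ for all $\theta$ with at most one exception. Therefore $\int_0^1\|u_M^\theta-u^\theta\|_{L^1}\,d\theta\to0$. By Gronwall's inequality again, $\Jd(\cdot\,;x^0)$ is Lipschitz for the $L^1$ norm. For any schedule $u$, we may thus let $M\to\infty$ in
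\[
\int_0^1J_M(u_M^\theta)\,d\theta\le\frac43\,J_M(u),
\]
and taking the infimum over $u$ proves the proposition. \qed

\end{document}
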